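# Exponential Lower Bounds for Newton Methods Based on NCP-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a family of strictly convex quadratic programs and a family of linear programs, with data of polynomial length, on which the damped Newton method is exponentially slow for a whole class of NCP-functions at once. Started at the origin, the method needs at least $2^{n/2-3}$ iterations to bring the natural residual below one eighth of its initial value. This holds, for all large even $n$, for every locally Lipschitz semialgebraic NCP-function whose smallness forces that of $\min(a,b)$, and for all steplengths in $[0,1]$ that keep the merit function at or below its initial value. For a class of regular NCP-functions, which contains the Fischer-Burmeister and penalized Fischer-Burmeister functions, we also treat Levenberg-Marquardt and trust region steps. From the origin they can require $\Omega(\sqrt\kappa/\log^6\kappa)$ iterations on quadratic programs with $O(\log\kappa)$ variables and condition number at most $\kappa$. For the Fischer-Burmeister function with a monotone line search, an exponential bound holds on one strongly monotone problem for a cone of starting points that fills almost half of the space.

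**Keywords:** complementarity problem, NCP-function, semismooth Newton method, level set, iteration complexity

## 1. Introduction

Given $F:\Re^n\to\Re^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$

An NCP-function is a function $\phi:\Re^2\to\Re$ whose zeros are the pairs with $\min(a,b)=0$. It turns (1) into the equation $H(x)=0$ with merit function $f$, where

$$H_i(x)=\phi(x_i,F_i(x)),\qquad f(x)=\tfrac12\|H(x)\|^2 .$$

Sun and Qi [21] compared the following functions, in which $\alpha>0$ is fixed:

$$\begin{aligned}
\phi_1&=\min(a,b), & \phi_2&=\sqrt{a^2+b^2}-a-b,\\
\phi_3&=\sqrt{[(\phi_2)_+]^2+\alpha[(ab)_+]^2}, & \phi_4&=\phi_2-\alpha a_+b_+,\\
\phi_5&=\sqrt{\phi_2^2+\alpha(a_+b_+)^2}, & \phi_6&=\sqrt{\phi_2^2+\alpha[(ab)_+]^4},\\
\phi_7&=\sqrt{\phi_2^2+\alpha[(ab)_+]^2}.
\end{aligned}$$

Here $\phi_2$ is the Fischer-Burmeister function [11] and $\phi_4$ is its penalized form [6]. The comparison concerned level sets, stationary points and nonsingularity. These properties give global and fast local convergence of the damped Newton method of [8]. The experiments in [21] left open which function should be preferred. We ask whether any choice of function makes the method efficient in the worst case.

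Monotone linear problems can be solved in polynomial time by interior point methods [13]; see [14] for recent progress. A polynomial bound for a path-following smoothing Newton method is given in [7]. Pivoting and parametric methods can be exponential [10, 12, 15, 18], and interior trajectories that start near the boundary can imitate them [16].

For Newton methods applied to $H(x)=0$, the published lower bounds that we know of concern $\phi_1$. The undamped method can cycle [4]. The Harker-Pang line search can need $n$ iterations [9]. On obstacle problems, the active set form of the method releases one layer of nodes per iteration [20]. The bounds proved here are exponential in $n$, and they do not depend on the formula for $\phi$ or on a particular line search.

All our examples have $F(x)=Mx+q$. We index components from $0$, write $\|\cdot\|$ for the 2-norm, and call

$$R(x)=\|\min(x,F(x))\|$$

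the natural residual. Let $\partial_B\phi(a,b)$ be the set of limits of gradients of $\phi$ at points tending to $(a,b)$. Let $\mathcal V(x)$ consist of the matrices

$$V=\mathrm{diag}(\beta_i)+\mathrm{diag}(\gamma_i)M,\qquad(\beta_i,\gamma_i)\in\partial_B\phi(x_i,F_i(x)).$$

This set contains $\partial_BH(x)$ when each row of $M$ has a nonzero off-diagonal entry, as it does in Sections 2–4. A *Newton step* with steplength $t_k$ is

$$x^{k+1}=x^k-t_kV_k^{-1}H(x^k),\qquad V_k\in\mathcal V(x^k)\ \text{nonsingular}. \tag{2}$$

*Definition 1.* A locally Lipschitz NCP-function $\phi$ is called

- *tame* if it is semialgebraic and $\phi(a_k,b_k)\to0$ implies $\min(a_k,b_k)\to0$;
- *regular* if there is $C\ge1$ such that $|\min(a,b)|\le C|\phi(a,b)|$ on $\Re^2$,
$$C|\beta|\ge1\ \text{ and }\ b|\gamma|\le C|\phi(a,b)|\quad\text{whenever } C|a|<b,\ (\beta,\gamma)\in\partial_B\phi(a,b), \tag{3}$$
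and (3) also holds with $(a,\beta)$ and $(b,\gamma)$ interchanged.

The implication in the first definition says that a small value of $\|H\|$ is a valid stopping test.

**LEMMA 1** *The functions $\phi_1,\dots,\phi_7$ are tame, and $\phi_1,\phi_2,\phi_4,\dots,\phi_7$ are regular.*

**Proof:** All seven are symmetric, semialgebraic and locally Lipschitz. By [23], $|\phi_2|\ge(2-\sqrt2)|\phi_1|\ge|\phi_1|/2$, and $|\phi_j|\ge|\phi_2|$ for $j\ge4$. Also $\phi_3=\sqrt\alpha\,ab$ on $\Re^2_+$, and $\phi_3\ge|\phi_2|$ elsewhere. Only (3) remains, and it is obvious for $\phi_1$.

Let $j\in\{2,4,5,6,7\}$ and $2|a|<b$. If $a<0$, then $\phi_j=\phi_2$, $1\le|\beta|\le2$ and $b\gamma=\phi_2-a\beta$. Hence $b|\gamma|\le5|\phi_j|$.

If $a>0$, then $\psi=-\phi_2$ satisfies

$$a/2\le\psi\le a,\qquad a\,\partial_a\psi\ge\psi/2,\qquad 0\le b\,\partial_b\psi\le\psi .$$

Moreover $|\phi_j|$ equals $\psi$, $\psi+\pi$ or $\sqrt{\psi^2+\pi^2}$, where $\pi$ is a positive multiple of $ab$ or $(ab)^2$. Hence $a|\beta|\ge|\phi_j|/2\ge a/4$ and $b|\gamma|\le2|\phi_j|$. The case $a=0$ follows by taking limits. Thus $C=5$ works. ■

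In Section 2 we construct problems whose level sets are thin tubes with exponentially many bends. In Section 3 we show that a Newton step cannot cut across a bend when $\phi$ is tame, which gives the main result, Theorem 3. Section 4 treats more general steps for regular functions, and Section 5 treats other starting points. Section 6 discusses the limits of the results.

## 2. Winding Level Sets

From now on $m$ is a sufficiently large integer, and

$$n=2m+2,\qquad N=2^{m-2}=2^{n/2-3}.$$

For an affine map $G:\Re^n\to\Re^n$ and $h>0$, define the tube

$$T(h)=\{u \mid\ |\min(u_i,G_i(u))|\le h,\ i=1,\dots,n-1\}.$$

The component with index $0$ is not restricted.

*Definition 2.* Let $8^{-n}\le h<\bar\xi\le2$. An affine map $G$ with Jacobian $W$ is *winding*, with width $h$ and threshold $\bar\xi$, if

- (W1) $\|W\|\le2^n$, and $G_0(0)<0\le G_i(0)$ for $i\ge1$;
- (W2) every polygonal path in $T(h)$ from a point with $u_0\le h$ to a point with $u_0\ge\bar\xi$ has at least $N$ segments;
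- (W3) every $u\in T(h)$ with $-h\le u_0\le\bar\xi$ satisfies $G_0(u)\le G_0(0)/8$ and $\|u\|+\|G(u)\|\le2^n$.

We verify (W2) by counting signs. If an affine function changes sign $N$ times along a polygonal path, then the path has at least $N$ segments, because the function is monotone on each of them.

Counting segments in a neighbourhood of a curve is the method used for interior point lower bounds in [1, 2]. Counting the oscillations of an iterated tent map is the method of [22]. Our first construction was suggested by the relation between tent maps and the function $t^2$ in [24].

Let $u=(\xi,v,p_1,\bar p_1,\dots,p_m,\bar p_m)$, so that $u_0=\xi$. Introduce the linear forms

$$\ell=\xi-v,\qquad s_0=v,\qquad s_i=p_i+\bar p_i,\quad d_i=p_i-\bar p_i\quad(1\le i\le m),\qquad d_{m+1}=0,$$

$$g_i=s_i-d_{i+1}-2^{-i}\ell\qquad(0\le i\le m).$$

With $k_i=m+1-i$ and $\xi^*=3-2^{-m}$, put

$$Q(u)=4\sum_{i=1}^mk_i\,p_i\bar p_i+2n^2\Big[\sum_{i=0}^mg_i^2+(\ell-1)^2+(\xi-\xi^*)^2\Big]. \tag{4}$$

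**THEOREM 1** *The Hessian of $Q$ satisfies $\frac12I\preceq W\preceq54n^2I$. The map $G=\nabla Q$ is winding with $h=2^{-m}/(100n^3)$ and $\bar\xi=2$. The minimizer $u^*$ of $Q$ on $\Re^n_+$ is strictly complementary, with $u_0^*=\xi^*$ and $\|u^*\|<4$.*

**Proof:** *The Hessian.* Put $P=\sum_i(p_i^2+\bar p_i^2)$. Since $4p_i\bar p_i=s_i^2-d_i^2$,

$$4\sum_{i=1}^mk_ip_i\bar p_i=\sum_{i=0}^m(k_is_i^2-k_{i+1}d_{i+1}^2)-\frac n2v^2 .$$

For $0\le k\le m$ we have

$$(k+1)s^2-kd^2=\tfrac12(s^2+d^2)+(k+\tfrac12)(s-d)(s+d)\ge\tfrac14(s^2+d^2)-\tfrac{n^2}2(s-d)^2 .$$

Also $(s_i-d_{i+1})^2\le2g_i^2+2\cdot4^{-i}\ell^2$ and $v^2\le2\xi^2+2\ell^2$. Therefore

$$4\sum_ik_ip_i\bar p_i\ge\tfrac14v^2+\tfrac12P-n^2\sum_ig_i^2-\big(\tfrac43n^2+n\big)\ell^2-n\xi^2 .$$

So the quadratic part of $Q$ is at least $\frac14\|u\|^2$. In the other direction, $4\sum k_ip_i\bar p_i\le nP$ and $\sum g_i^2\le3v^2+6P+4\ell^2$. Hence the quadratic part is at most $27n^2\|u\|^2$. This proves the bounds on $W$.

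At the origin,

$$G_0(0)=-4n^2(1+\xi^*)\in(-16n^2,-15n^2),\qquad \partial_vQ(0)=4n^2, \tag{5}$$

and the other components of $G$ vanish. So (W1) holds.

*The centre of the tube.* Let $\bar u(\xi)$ minimize $Q$ subject to $u_0=\xi$ and $u_i\ge0$ for $i\ge1$. By (5), $\bar u(0)=0$. If $\Delta$ is the difference of two such points, complementarity gives $\Delta_i(W\Delta)_i\le0$ for $i\ge1$. Hence $\frac12\|\Delta\|^2\le\Delta_0(W\Delta)_0$. It follows that

$$G_0(\bar u(\xi))\ \text{ is nondecreasing in }\xi,\qquad\|\bar u(\xi)\|\le108n^2|\xi| . \tag{6}$$

Next we use the standard error bound argument [19]. Let $u\in T(h)$ and $\Delta=u-\bar u(u_0)$. Put $r_0=0$ and $r_i=\min(u_i,G_i(u))$ for $i\ge1$. The pairs $(u_i-r_i,G_i(u)-r_i)$, $i\ge1$, are nonnegative and complementary, and $\Delta_0=0$. So $(\Delta-r)^T(W\Delta-r)\le0$. This gives $\frac12\|\Delta\|^2\le(1+54n^2)\|r\|\,\|\Delta\|$, and therefore

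$$\|u-\bar u(u_0)\|\le110n^{5/2}h\le2^{-m-1}. \tag{7}$$

*Explicit points on the centre.* Define $t_1(v)=v-1$ and $t_{i+1}(v)=|t_i(v)|-2^{-i}$. Let $v_j=(2j-1)2^{-m}$ for $1\le j\le2^m$. By induction on $i\le m$, the number $t_i(v_j)$ is an odd multiple of $2^{-m}$ of modulus less than $2^{1-i}$. In particular $t_m(v_j)=\pm2^{-m}$.

Let $u^j$ be the point with

$$\xi=1+v_j,\qquad v=v_j,\qquad p_i=[t_i(v_j)]_+,\qquad\bar p_i=[-t_i(v_j)]_+ .$$

At this point $\ell=1$ and all $g_i$ vanish. Hence

$$\partial_\xi Q=4n^2(1+v_j-\xi^*),\quad\partial_vQ=0,\quad\partial_{p_i}Q=4k_i\bar p_i,\quad\partial_{\bar p_i}Q=4k_ip_i . \tag{8}$$

Thus $u^j=\bar u(1+v_j)$. For $j=2^m$ we also have $\partial_\xi Q=0$, so this point is $u^*$. Exactly one of $p_i,\bar p_i$ is positive there, which gives strict complementarity. Also $\|u^*\|^2\le9+4+\frac43<16$.

*Proof of (W2).* We have $t_i(v)\in\pm v+2^{1-i}\mathbb Z$. Hence $t_m$ has slopes $\pm1$, and its breakpoints lie in $2^{2-m}\mathbb Z$. The interval $[v_{2l-1},v_{2l}]$ contains no such point. So $t_m(v_{2l-1})$ and $t_m(v_{2l})$ are different, and therefore have opposite signs.

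A path as in (W2) reaches the values $\xi=1+v_j$, $j=1,\dots,2N$, for the first time in this order. At the $j$th of these points, (7) shows that $d_m$ differs from $t_m(v_j)$ by less than $2^{-m}$, so it has the same sign. Thus $d_m$ changes sign at least $N$ times.

*Proof of (W3).* Let $u\in T(h)$ with $-h\le u_0\le2$. By (6) and (7), $\|u\|+\|G(u)\|=O(n^4)\le2^n$. Compare $u$ with the point $u^j$ that has $\xi=2+2^{-m}$. By (5)–(8),

$$G_0(u)\le-4n^2(1-2^{1-m})+27n^22^{-m}\le-2n^2\le G_0(0)/8. \qquad■$$

The second construction is a linear program of Klee-Minty type. Its variables are $\xi,p_1,\dots,p_m\ge0$. Put $t_0=\xi$ and $t_i=2t_{i-1}-p_i$, and consider

$$\max\ \sum_{i=0}^m8^{-i}t_i\quad\text{s.t.}\quad g_0:=1-t_0\ge0,\quad g_i:=2-2t_{i-1}-t_i\ge0\quad(1\le i\le m). \tag{9}$$

The origin is feasible and every feasible point has $t_i\le1$, so (9) has a solution. Let $\mu=(\mu_0,\dots,\mu_m)$ be the gradient, with respect to $(\xi,p)$, of the Lagrangian $-\sum8^{-i}t_i-\sum\nu_ig_i$. The optimality conditions form a complementarity problem for $u=(\xi,p,\nu)\in\Re^n$ and $G(u)=(\mu,g)$. Its Jacobian is skew-symmetric.

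**THEOREM 2** *This map $G$ is winding with $h=8^{-m-2}$ and $\bar\xi=1/2$.*

**Proof:** Put $\mu_{m+1}=\nu_{m+1}=0$. Differentiating the Lagrangian with respect to the $t_i$ gives the identities

$$\mu_0=-1+\nu_0-2(\mu_1-\nu_1),\qquad\mu_i+\nu_i=8^{-i}+2(\mu_{i+1}-\nu_{i+1})\quad(1\le i\le m). \tag{10}$$

At $u=0$ they give $\mu_0<0<\mu_i$, and $g>0$ there. The entries of $W$ have modulus at most $2^{m+1}$. So (W1) holds.

Let $u\in T(h)$ and $i\ge1$. Then $\mu_i,\nu_i\ge-h$, so $|\mu_i-\nu_i|\le\mu_i+\nu_i+2h$. Downward induction in (10) gives

$$\tfrac128^{-i}\le\mu_i+\nu_i\le\tfrac328^{-i}. \tag{11}$$

Thus one of $\mu_i,\nu_i$ exceeds $h$, and its partner $p_i$ or $g_i$ has modulus at most $h$. Both partners are at least $-h$.

With $\Theta(t)=\min(2t,2-2t)$ we have $\min(p_i,g_i)=\Theta(t_{i-1})-t_i$. Hence $|t_i-\Theta(t_{i-1})|\le h$. For $\xi\ge-h$ it follows that

$$|t_i-\Theta^i(\xi_+)|\le2^{i+1}h<\tfrac12 . \tag{12}$$

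The value $\Theta^m(j2^{-m})$ is $1$ for odd $j$ and $0$ for even $j$, $0\le j\le2^m$. So $t_m-\frac12$ changes sign at least $2^{m-1}-1\ge N$ times along a path as in (W2).

Finally let $-h\le\xi\le\frac12$. Then $g_0\ge\frac12$, so $|\nu_0|\le h$. By (10) and (11), $|\mu_0+1|\le\frac12$. This also applies to $u=0$, so $G_0(u)\le-\frac12\le G_0(0)/8$. By (11) and (12), all components of $u$ and $G(u)$ are bounded by an absolute constant. This proves (W3). ■

We now change the unit of $u_0$ so that the merit function hardly sees the component with index $0$. For a winding map $G$, $0<\delta\le1$ and $\lambda>0$, let

$$F(x)=Mx+q=\lambda D\,G(Dx/\lambda),\qquad D=\mathrm{diag}(\delta,1,\dots,1). \tag{13}$$

Then $M=DWD$, so (1) is still the optimality system of a strictly convex quadratic program or of a linear program. Moreover $R(0)=|q_0|=\lambda\delta|G_0(0)|$.

Call $x$ *early* if $|\min(x_i,F_i(x))|\le\lambda h$ for all $i\ge0$ and $\delta x_0<\lambda\bar\xi$. By (W3), applied to $u=Dx/\lambda$, an early point satisfies

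$$F_0(x)\le q_0/8,\qquad R(x)\ge R(0)/8,\qquad|x_i|,\,|F_i(x)|\le2^n\lambda\quad(i\ge1). \tag{14}$$

**LEMMA 2** *Let $x^0_0\le\lambda h$, and let $|\min(x_i^k,F_i(x^k))|\le\lambda h$ for all $i$ and $k$. Suppose that, whenever $x^k$ is early, these inequalities hold for $i\ge1$ on the whole segment $[x^k,x^{k+1}]$. Then $x^k$ is early for all $k<N$.*

**Proof:** Let $x^k$ be the first iterate that is not early, if there is one. The map $x\mapsto Dx/\lambda$ takes the path through $x^0,\dots,x^k$ to a path as in (W2). Hence $k\ge N$. ■

**LEMMA 3** *Let $0\le r\le\rho$, $|\min(a,b)|\le r$ and $|\min(a',b')|\le r$. Suppose that $|\phi_1|>\rho$ somewhere on the segment from $(a,b)$ to $(a',b')$. Then, after interchanging the two coordinates if necessary,*

$$|a|\le r,\qquad b>\rho,\qquad a'>\rho,\qquad|b'|\le r. \tag{15}$$

**Proof:** By concavity, $\phi_1\ge-r$ on the segment. So both coordinates exceed $\rho$ at some point of it. We may assume $a\le b$, so that $|a|\le r$. Then $a'>\rho$. This forces $|b'|\le r$, which in turn forces $b>\rho$. ■

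## 3. Tame NCP-Functions

We use three facts about semialgebraic functions [5, Chapter 2]:

- Sets and functions defined from them by first-order formulas are semialgebraic.
- A positive semialgebraic function of $\eta\in(0,\eta_0)$ exceeds $\eta^p$ for some $p$ and all small $\eta$.
- The graph of a semialgebraic function lies in the zero set of a nonzero polynomial.

**LEMMA 4** *Let $\phi$ be tame. There are $p\ge1$ and $b_0>0$ such that, for all sufficiently small $\eta>0$:*

*(i) $|\phi(a,b)|\le\eta^p$ implies $|\min(a,b)|\le\eta$;*

*(ii) if $|a|\le\eta^p$, $\eta\le b\le b_0$ and $(\beta,\gamma)\in\partial_B\phi(a,b)$, then $|\phi(a,b)|+|\gamma|\le\eta|\beta|$. The same holds with $(a,\beta)$ and $(b,\gamma)$ interchanged.*

**Proof:** The function $\eta\mapsto\inf\{|\phi(a,b)| : |\min(a,b)|>\eta\}$ is positive and semialgebraic. This gives (i).

For (ii), take a nonzero polynomial $P(a,b,w)$ with $P(a,b,\phi(a,b))=0$ for $a\ne0$, $b>0$. Since $\phi\neq0$ there, we may assume that $P$ is square-free and not divisible by $w$. Regard $P$ as a polynomial in $w$, of degree $d\ge1$. The product of its leading coefficient, constant coefficient and discriminant is a nonzero polynomial. Write it as $a^jE(a,b)$ with $E(0,\cdot)\not\equiv0$. Choose $b_0$ so that $E(0,b)\ne0$ for $0<b\le b_0$.

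Fix $\bar b\in(0,b_0]$ and a small complex bidisc about $(0,\bar b)$ on which $E\ne0$. For $a\ne0$ in this bidisc, $P$ has $d$ distinct nonzero roots, and they are $O(|a|^{-j})$. After the substitution $a=\pm\tau^{d!}$, each root is a single-valued holomorphic function of $(\tau,b)$ for $\tau\ne0$.

By continuity, $\phi$ agrees with one of these roots on each real half-neighbourhood $\pm a>0$. There we have

$$\phi=\tau^lU(\tau,b),$$

where $l$ is an integer, $U$ is holomorphic and $U(0,\cdot)\not\equiv0$. Since $U\ne0$ for $\tau\ne0$, Hurwitz's theorem gives $U(0,\bar b)\ne0$. Since $\phi(0,\bar b)=0$, we have $l>0$. Now

$$a\,\partial_a\phi=\tau^l(lU+\tau\,\partial_\tau U)/d!,\qquad\partial_b\phi=\tau^l\partial_bU .$$

So for some $C_{\bar b}$, every gradient $(\beta,\gamma)$ at a point near $(0,\bar b)$ with $a\ne0$ satisfies

$$|\phi|+|\gamma|\le C_{\bar b}\,|a|\,|\beta| .$$

This also holds at points of differentiability with $a=0$, where $\phi=\gamma=0$. By taking limits it holds for $\partial_B\phi$.

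By compactness of $[\eta,b_0]$, there is $r\in(0,1]$ such that the inequality in (ii) holds for $|a|<r$ and $\eta\le b\le b_0$. The supremum of these $r$ is a positive semialgebraic function of $\eta$, so it exceeds a power of $\eta$. Treat the other axis in the same way, and take the largest $p$ and the smaller $b_0$. ■

**THEOREM 3** *Let $F$ be given by (13) with $\delta=2^{-n^2}$ and $\lambda=4^{-n}$, where $G$ is the map of Theorem 1 or of Theorem 2. For every tame NCP-function $\phi$ there is $n_0$ such that the following holds for even $n\ge n_0$. Suppose that*

*(a) $\|x^0\|\le\delta$;*

*(b) $\|H(x^k)\|\le2^n\|H(x^0)\|$ for all $k$;*

*(c) each step is a Newton step (2) with $|t_k|\le2^n$, or has length at most $2^{-8n}$.*

*Then $R(x^k)\ge R(0)/8$ for all $k<2^{n/2-3}$.*

The two problems do not depend on $\phi$, and their entries are rational numbers with $O(n^2)$ bits.

**Proof:** We have $\|M\|\le2^n$, $\|q\|\le2^{-n}$ and $|q_0|\le\delta$. So all pairs $(x_i^0,F_i(x^0))$ lie in the unit disc, and $R(x^0)\le(2+2^n)\delta$. The distance from $(a,b)$ to the zero set of $\phi$ is at most $\sqrt2|\min(a,b)|$. Since $\phi$ is locally Lipschitz, $\|H(x^0)\|\le4^n\delta$ for large $n$.

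Put $\eta=2^{-8n}$ and take $p,b_0$ from Lemma 4. For large $n$, (b) gives $\|H(x^k)\|\le8^n\delta\le\eta^{p^2}$. Lemma 4(i), applied with $\eta^p$ in place of $\eta$, yields

$$|\min(x_i^k,F_i(x^k))|\le\eta^p\le\eta<32^{-n}\le\lambda h\qquad\text{for all } i,k. \tag{16}$$

It remains to check the segment condition of Lemma 2. Suppose that it fails for an early $x^k$ and an index $i\ge1$. Let $(a,b)$ and $(a',b')$ be the pairs with index $i$ at $x^k$ and $x^{k+1}$. By Lemma 3 we may assume (15), with $r=\eta^p$ and $\rho=\lambda h$.

Both coordinates then change by more than $32^{-n}-\eta>\eta$. One of them is $x_i$, so by (c) the step is a Newton step. Row $i$ of (2) reads

$$\beta(a'-a)+\gamma(b'-b)=-t_k\,\phi(a,b).$$

Here $(\beta,\gamma)\ne0$, because $V_k$ is nonsingular. By (14), $\eta\le b\le2^{-n}\le b_0$. Lemma 4(ii) now gives $\beta\neq0$ and

$$|a'-a|\le\eta\,(|t_k|+|b'-b|)\le\eta(2^n+1)<32^{-n}-\eta .$$

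This is a contradiction. The result follows from Lemma 2 and (14). ■

The algorithm tested in [21, Section 6] combines Newton steps with gradient steps $-t_k\nabla f(x^k)$. Its steplengths lie in $(0,1]$, and its nonmonotone line search keeps $f(x^k)\le f(x^0)$. We take a gradient step whenever $V_k$ is singular.

**COROLLARY 1** *Let $\phi$ be one of $\phi_2,\dots,\phi_7$ and let $n$ be large. On both problems of Theorem 3, the iterates of this algorithm from $x^0=0$ satisfy $R(x^k)\ge R(0)/8$ for $k<2^{n/2-3}$.*

**Proof:** The proof of Theorem 3 uses (c) only at early iterates. So it suffices to bound gradient steps taken there.

Where $|\phi|\le1$, these functions satisfy $|\beta|=O(1+|b|)$ and $|\gamma|=O(1+|a|)$. At an early point, $|x_0|\le2\lambda/\delta$ and $|F_0(x)|\le1$, while row $0$ of $M$ has norm at most $2^n\delta$. Together with (14), this shows that every row of $V_k$ has norm $O(2^n)$. Hence

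$$\|\nabla f(x^k)\|=\|V_k^TH(x^k)\|=O(n\,8^n\delta)\le2^{-8n}. \qquad■$$

*Remark.* The estimate (16) holds on the whole level set $\{x\mid f(x)\le f(0)\}$. So, for tame $\phi$ and large $n$, every polygonal path in this set from the origin to a solution has at least $2^{n/2-3}$ segments. A method whose steps stay inside the level set is therefore exponential however its directions are computed.

## 4. Regular NCP-Functions and the Condition Number

For regular functions the Newton equation need not be solved, and $\delta$ can be much larger.

**LEMMA 5** *Let $\phi$ be regular with constant $C$. Suppose that $|\phi(a,b)|\le\varepsilon$, $|\phi(a',b')|\le\varepsilon$ and*

$$|\beta(a'-a)+\gamma(b'-b)|\le\varepsilon\quad\text{for some }(\beta,\gamma)\in\partial_B\phi(a,b).$$

*Then $|\phi_1|\le4C^2\varepsilon$ on the segment from $(a,b)$ to $(a',b')$.*

**Proof:** Otherwise we may assume (15) with $r=C\varepsilon$ and $\rho=4C^2\varepsilon$. Then $C|a|<b$ and $|b'-b|\le2b$. By (3),

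$$|a'-a|\le C(\varepsilon+2b|\gamma|)\le C(1+2C)\varepsilon .$$

So $a'\le(2C+2C^2)\varepsilon\le\rho$, contrary to (15). ■

**THEOREM 4** *Let $\phi$ be regular and $K\ge1$. There is $c>0$ with the following property. For every sufficiently large $\kappa$ there is a problem with a symmetric positive definite matrix $M$, of order $O(\log\kappa)$ and condition number at most $\kappa$, on which every sequence with $x^0=0$ and*

$$\|H(x^k)\|\le K\|H(0)\|,\qquad\|V_k(x^{k+1}-x^k)\|\le K\|H(0)\|,\qquad V_k\in\mathcal V(x^k), \tag{17}$$

*satisfies*

$$R(x^k)\ge1,\qquad\|x^k-x^*\|\ge\tfrac15\|x^*\|\qquad\text{for all } k<c\sqrt\kappa/\log^6\kappa .$$

*Here $x^*$ is the solution, and it is strictly complementary.*

**Proof:** Put $\varepsilon=K\max_{|b|\le16}|\phi(0,b)|$ and choose an integer $C_1\ge400C^2\varepsilon$. Use (13) with the map of Theorem 1 and

$$\delta=\frac{2^{-m}}{C_1n^5},\qquad\lambda=\frac1{n^2\delta}.$$

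By (5), $q_0\in(-16,-15)$. Only the component with index $0$ of $H(0)$ is nonzero, so $K\|H(0)\|\le\varepsilon$. Also $\lambda h=C_1/100\ge4C^2\varepsilon$.

By (17), Lemma 5 applies to every component of every step. Lemma 2 then shows that $x^k$ is early for $k<N$. For these $k$, (14) gives $R(x^k)\ge1$, and

$$\|x^k-x^*\|\ge\frac\lambda\delta(\xi^*-2)\ge\frac15\cdot\frac{4\lambda}\delta\ge\frac15\|x^*\| .$$

The condition number of $M=DWD$ is at most $108n^2/\delta^2=108C_1^2n^{12}4^m$. Take the largest $m$ for which this is at most $\kappa$. Then $n=O(\log\kappa)$ and $N\ge c\sqrt\kappa/\log^6\kappa$. ■

*Remark.* Suppose that a direction $d$ does not increase the linear model, so that $\|H(x^k)+V_kd\|\le\|H(x^k)\|$. Then $\|V_k(td)\|\le2\|H(x^k)\|$ for $0\le t\le1$. So (17), with $K=2$, covers inexact Newton, Gauss-Newton, Levenberg-Marquardt and trust region steps on this model, provided that $f(x^k)\le f(0)$.

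For comparison, [3, Theorem 4.4] shows that $k$ accelerated projected gradient steps from the origin leave an objective error of at most $2\|M\|\|x^*\|^2/(k+1)^2$. By strong convexity, $\|x^k-x^*\|\le2\sqrt\kappa\,\|x^*\|/(k+1)$. Thus $\lceil10\sqrt\kappa\rceil$ matrix-vector products pass the relative error $1/5$ of Theorem 4. Up to logarithmic factors, the Newton-type methods above have no advantage in worst-case iteration count over this first-order method, even in dimension $O(\log\kappa)$.

## 5. Other Starting Points

One may hope to avoid the tube by starting far away, for instance at a large multiple of $e=(1,\dots,1)^T$. For the Fischer-Burmeister function, one extra variable defeats this remedy.

*Assumption 1.* The function $\phi$ is regular with constant $C$ and positively homogeneous of degree one. Moreover $|\gamma|\le C(a/b)^2$ whenever $C|a|<b$ and $(\beta,\gamma)\in\partial_B\phi(a,b)$.

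This holds for $\phi_1$, where $\gamma=0$, and for $\phi_2$, where $|\gamma|=1-b/\sqrt{a^2+b^2}\le a^2/(2b^2)$.

Let $F$ be given by (13) with the map of Theorem 1, $\delta=2^{-n}$ and $\lambda=32^n$. With $\Lambda=16^n$, define

$$\tilde F(x,w)=\big(F(x)+\Lambda we,\ \Lambda^3w\big),\qquad(x,w)\in\Re^n\times\Re .$$

This map is strongly monotone, since $M\succeq\frac12\delta^2I$ and $n\Lambda^2<2\delta^2\Lambda^3$. Write $\tilde H$ and $\tilde R$ for the corresponding residuals.

**THEOREM 5** *Let Assumption 1 hold and let $n$ be sufficiently large. Start from any $(x^0,w^0)$ with $\|x^0\|\le2^nw^0$. Take Newton steps for $\tilde H$ with any steplengths $t_k\in[0,1]$ for which $\|\tilde H\|$ does not increase. Then $\tilde R(x^k,w^k)\ge1$ for all $k<2^{n/2-3}$.*

**Proof:** Let $(\hat x,\hat w)$ be the result of a full step from $(x^k,w^k)$. By homogeneity, $\phi(a,b)=\beta a+\gamma b$ for all $(\beta,\gamma)\in\partial_B\phi(a,b)$. So each row of the Newton equation says that the new pair $(\hat a,\hat b)$ satisfies $\beta\hat a+\gamma\hat b=0$.

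The last row reads $(\beta+\gamma\Lambda^3)\hat w=0$, and nonsingularity gives $\hat w=0$. With $\omega_k=\Lambda w^k$, we obtain $\omega_{k+1}=(1-t_k)\omega_k\ge0$.

Put $\bar\omega=4|q_0|$ and $\sigma=8^{-n}$. By (5),

$$60n^2\Lambda\le\bar\omega\le64n^2\Lambda,\qquad\|q\|\le2^n\bar\omega .$$

Let $k_0$ be the first index with $\omega_{k_0}<\bar\omega$, and let $k_0=\infty$ if there is none. We claim that

$$\|x^k\|\le\sigma(\omega_k+\bar\omega)\qquad\text{for } k\le k_0. \tag{18}$$

This holds for $k=0$. Suppose that it holds for some $k<k_0$. Then $\|x^k\|\le2\sigma\omega_k$, and for every $i$,

$$F_i(x^k)+\omega_k\ge\omega_k-\bar\omega/4-108n^2\sigma\omega_k\ge\omega_k/2 .$$

By (3) and Assumption 1, $|\gamma_i/\beta_i|\le16C^2\sigma^2$. Since $\hat x_i=-(\gamma_i/\beta_i)(M\hat x+q)_i$, for large $n$ we get

$$\|\hat x\|\le32C^2\sigma^2\|q\|\le\sigma\bar\omega .$$

As $x^{k+1}=(1-t_k)x^k+t_k\hat x$, (18) follows for $k+1$.

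For $k<k_0$, the last component gives $\tilde R\ge w^k\ge1$. So we may assume $k_0<\infty$. By (18), $\|x^{k_0}\|\le2\sigma\bar\omega$, and hence $\tilde R(x^{k_0},w^{k_0})\le2\sqrt n\,\bar\omega$.

Homogeneity and Lipschitz continuity give $|\phi|\le L|\phi_1|$ for some $L$. Therefore $\|\tilde H\|\le\varepsilon:=2L\sqrt n\,\bar\omega$ at every iterate from $k_0$ on.

Apply Lemma 5 to the pairs $(x_i,F_i(x)+\Lambda w)$. Along all segments from $k_0$ on we have $0\le\Lambda w\le\bar\omega$, and so

$$|\min(x_i,F_i(x))|\le4C^2\varepsilon+\bar\omega=O(n^{5/2}2^{-n}\lambda)\le\lambda h .$$

Also $\|x^{k_0}\|\le\lambda h$. By Lemma 2, $x^k$ is early for $k_0\le k<k_0+N$.

For such $k$, either $w^k\ge1$, or (14) gives $F_0(x^k)+\Lambda w^k\le q_0/8+\Lambda\le-1$. In both cases $\tilde R\ge1$. ■

*Remark.* The cone $\|x\|\le2^nw$ contains every nonnegative multiple of the all-ones vector. For any $\rho>0$, it contains a uniformly distributed point of $[0,\rho]^{n+1}$ with probability at least $1-\sqrt n\,2^{-n}$. It contains a centred isotropic Gaussian point with probability $\frac12-o(1)$.

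## 6. Final Remarks

The quadratic programs in Theorems 3 and 4 are strongly monotone and have strictly complementary solutions. The convergence theory reviewed in [21] therefore applies to them. Its properties guarantee that the iterates reach the solution, but they do not control the number of bends in the level set. By Theorem 3, no tame NCP-function removes these bends or allows a Newton step to cut across them.

The results have three limits.

- They require a bound on the growth of the merit function. They say nothing about undamped iterations that violate it, or about smoothing methods that begin by enlarging the residual greatly.
- The function $\phi$ is fixed before the dimension, so $\alpha$ may not be chosen from the data.
- For the penalized functions we have treated only starting points at or near the origin.

Some restriction on the starting point is needed in Theorem 3. On the positive quadrant $\phi_3=\sqrt\alpha\,ab$, so its Newton direction at a strictly feasible point is the primal-dual affine scaling direction. With short steps from a well-centred point, that direction gives a polynomial method for linear and convex quadratic programs [17]. Whether Theorem 5 has an analogue for $\phi_4,\dots,\phi_7$ remains open.
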